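# Complete Expressive Power on Proper Temporal Graphs in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Global and local temporal message passing are both bounded by Weisfeiler-Leman tests, so they confuse nodes which are not timewise isomorphic. We close this gap, at near-linear cost, on *proper* temporal graphs, where no node has two interactions at the same instant. We construct a randomised online embedding with polylogarithmic amortised time per event and logarithmic time per query. With high probability, two nodes or links receive the same embedding if and only if they are timewise isomorphic. The construction rests on a deterministic $O(m\log^2 m)$ isomorphism test for connected proper temporal graphs with $m$ events, and on a near-linear randomised canonical form. These also give near-linear algorithms for simultaneous conjugacy of permutations and for isomorphism of maps of unbounded genus, where the best deterministic bounds were almost quadratic.

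## Introduction

Temporal graph neural networks read a stream of timestamped interactions and compute embeddings, from which they classify nodes and predict links. Most of them pass messages along past interactions. Wałęga and Rawson (2025) divided such message-passing models (MP-TGNNs) into global and local ones and characterised both by Weisfeiler-Leman tests. They also identified the symmetry which all these models respect, *timewise isomorphism*.

Timewise isomorphism therefore sets the ceiling for expressive power. An embedding reaches it, and is called *complete*, if it distinguishes exactly the inputs which are not timewise isomorphic. Message passing is not complete, and memory modules, anonymous walks, and motif counts have been proposed to strengthen it. How much does completeness itself cost? Can it be attained for links as well as nodes? Can it be maintained as events arrive, without revisiting the whole history?

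For arbitrary temporal graphs these questions contain graph isomorphism. We answer them for proper temporal graphs, in which any number of interactions may be simultaneous as long as they involve different nodes. Call records and round-based schedules are examples. If all timestamps are distinct, the problem is easy, since the earliest edge of a component almost fixes a starting point for traversing it. Proper graphs, however, can be highly symmetric, and three snapshots suffice to encode any graph embedded in a surface.

**Contributions.** We obtain the following results.

- Message passing is incomplete on proper temporal graphs, and models which compare endpoints of walks need $\Omega(\sqrt n)$ walks per query to be complete on $n$ nodes (Theorem 1).
- Timewise isomorphism of connected proper temporal graphs can be decided deterministically in time $O(m\log^2 m)$ (Theorem 5). The algorithm alternates local message passing with at most $\log_2 n$ tests of whether a walk returns to its start.
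- With a shared random seed, each graph can be put into canonical form on its own, in near-linear time (Theorem 7). These two theorems yield near-linear algorithms for simultaneous conjugacy and map isomorphism (Corollary 8).
- Our main result is that complete embeddings of nodes, links, and longer tuples can be maintained online, in amortised time $O(\log^6 N)$ per event on streams of at most $N$ events (Theorem 9).
- Allowing a node two simultaneous interactions makes the problem at least as hard as solvability of sparse linear systems modulo 2 (Theorem 10).

## Background

**Temporal graphs.** A temporal graph is a sequence $TG=(G_1,t_1),\dots,(G_T,t_T)$ of undirected node-coloured graphs $G_i=(V,E_i,c_i)$ with $t_1<\dots<t_T$. It is *proper* if every $E_i$ is a matching (Casteigts, Corsini, and Sarkar 2024), and *connected* if $(V,\bigcup_i E_i)$ is connected. We write $TG_{\le i}$ for its first $i$ snapshots. It is presented as a stream: step $i$ supplies $t_i$, the edges $E_i$, and the colours which change, all colours being supplied at step 1. Each supplied timestamp, edge, or colour is an *event*.

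**Timewise isomorphism.** Two temporal graphs are *timewise isomorphic* if they have equally many snapshots, the same gaps $t_{i+1}-t_i$, and one bijection of nodes is an isomorphism between all corresponding snapshots (Wałęga and Rawson 2025).

**Temporal message passing.** An MP-TGNN starts from $\mathbf h_v(t_i)=c_i(v)$. Each layer replaces $\mathbf h_v(t_i)$ by a function of it and of the multiset
$$\{\!\{(\star,\ t_i-t_j)\mid j\le i,\ \{u,v\}\in E_j\}\!\},$$
where $\star=\mathbf h_u(t_j)$ in global models and $\star=\mathbf h_u(t_i)$ in local ones.

**Weisfeiler-Leman algorithm.** A colouring is *stable* if nodes of equal colour have equally many neighbours of each colour. We use the following theorem of Berkholz, Bonsma, and Grohe (2017). For a graph with $n$ nodes, $e$ edges, and consecutively numbered initial colours, the coarsest stable refinement can be computed in time $O((n+e)\log n)$. Its classes are numbered *canonically*, that is, every colour-preserving isomorphism between two inputs preserves the class numbers.

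**Model of computation.** We use a random-access machine with words of $O(L)$ bits, where $L=\lceil\log_2 N\rceil$ and $N$ bounds the input size. Timestamps and colours fit in a word. Randomised algorithms read a random *seed*, which is shared by all runs, like the weights of a network. They may also draw private random integers.

**Permutations.** Permutations act on the right, so $pgh$ means $(pg)h$. We write $\mathrm{fix}(g)$ for the number of fixed points of $g$. A transitive group is *regular* if only its identity has a fixed point. A *program* builds a permutation from given ones by a sequence of products and inversions, reusing earlier results.

The *cube* of $g_1,\dots,g_k$ is $C=\{g_1^{e_1}\cdots g_k^{e_k}\mid e_j\in\{0,1\}\}$. We need two standard facts (Babai and Szemerédi 1984; Babai et al. 1991), always with $k=O(L)$.

- **(C1)** If $g\notin C^{-1}C$, then $C\cap Cg=\emptyset$, so appending $g$ doubles the cube.
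- **(C2)** For a point $r$, the set $R=rC^{-1}C$ can be computed in time $O((k+1)|R|)$. Start from $\{r\}$ and replace $R$ by $R\cup Rh$ for $h=g_k^{-1},\dots,g_1^{-1},g_1,\dots,g_k$. This gives each $p\in R$ a word $u_p\in C^{-1}C$ of length at most $2k$ with $ru_p=p$, where $u_r$ is empty.

## Related Work

Souza et al. (2022) showed that temporal message passing and causal anonymous walks (Wang et al. 2021) are incomparable, and designed a model stronger than both. Gao and Ribeiro (2022) related temporal representations to static ones. Later work studied product logics (Sälzer, Wałęga, and Lange 2025), event graphs (Heeg et al. 2025), and fast temporal colour refinement (Stamm, Naima, and Schaub 2025). Temporal motifs were considered by Sandfelder, Cucuringu, and Dong (2026) and by Madathil, Meeks, and Roth (2026). To our knowledge, none of these approaches gives a complete embedding in near-linear time.

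When all snapshots are perfect matchings, timewise isomorphism is a case of *simultaneous conjugacy*: given two $d$-tuples of permutations of $n$ points, does one permutation conjugate the first to the second? An $O(dn^2)$ algorithm has been known since the 1970s (Fontet 1977). Brodnik, Malnič, and Požar (2021) showed that a published near-linear algorithm is incorrect, and solved the transitive case in time $O(n^2\log d/\log n+dn\log n)$. Požar (2024) obtained near-linear time for small-base groups, and when uniformly random group elements are supplied. A birthday search over starting points gives a randomised $\tilde O(dn^{3/2})$ test in the transitive case (cf. Anders and Schweitzer 2021), but no canonical form. Kawarabayashi et al. (2021) solved map isomorphism in linear time for bounded genus, and conjectured that no truly subquadratic algorithm exists for unbounded genus.

We borrow several ideas. Separating points by the fixed points of a word is central to the algorithm of Brodnik et al. (2021). Cubes are the classical way to shorten such words, but the usual length bound is logarithmic in the order of the group, and so can exceed $n$. We stop after $O(\log n)$ doublings and let colour refinement take over. Lemma 12 is a similarly truncated form of the random cubes of Cooperman (2002) and Dixon (2008), and uses the random subproducts of Babai et al. (1995). The sampling schedule in Lemma 6 follows the dyadic trade-off usually attributed to Levin.

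## Limits of Message Passing and Walks

We first show that two familiar mechanisms are far from complete. A *$W$-walk model* adaptively chooses $W$ sequences of snapshot indices, of any length, and follows each from the query node. It learns which endpoints coincide with each other or with the query node. Its choices and output depend on these answers and on the seed. An anonymous walk of length $\ell$ amounts to $\ell$ such walks.

**Theorem 1.** *For every prime $P$ there are proper temporal graphs $TG_a$, for $a\in\mathbb Z_P$, on the same $2P$ nodes and with three snapshots, no two of which are timewise isomorphic, such that:*

- *at each time point, any global or local MP-TGNN gives all nodes of all $TG_a$ the same embedding;*
- *for any $W$-walk model and any query node, there are $a\ne b$ such that the outputs on $TG_a$ and $TG_b$ differ with probability at most $W(W+1)/P$.*

*Proof.* The nodes are $\mathbb Z_P\times\{0,1\}$, all of one colour, and $t_i=i$. Let $\rho_z$ be the matching which exchanges $(y,0)$ and $(y+z,1)$ for all $y$. The snapshots of $TG_a$ are $\rho_0,\rho_1,\rho_a$. Since $\rho_1\rho_0$ has order $P$ and $\rho_a\rho_0=(\rho_1\rho_0)^a$, the isomorphism type determines $a$. Every node has one edge in each snapshot, so the first claim follows by induction on layers.

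For the second we use the generic-group argument of Shoup (1997). A walk ends at $(\alpha+\beta a,\epsilon)$, where the triple $(\alpha,\beta,\epsilon)\in\mathbb Z_P^2\times\{0,1\}$ does not depend on $a$. Fix the seed and answer that two endpoints coincide exactly when their triples do. Two different triples give the same node for at most one $a$. Hence this run is the true run for all but $\binom{W+1}{2}$ values of $a$. Averaging over seeds and pairs $a\neq b$ gives the claim. ∎

## Timewise Isomorphism in Near-Linear Time

It is convenient to treat proper temporal graphs and tuples of permutations together.

**Definition 2.** An *arc structure* $X$ is a finite set of nodes with a set of arcs $(u,\lambda,v)$, whose labels $\lambda$ come from an ordered set. Every node has at most one outgoing and at most one incoming arc of each label. The size $|X|$ is the number of nodes and arcs. Homomorphisms preserve labels, and connectivity ignores directions.

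For a proper $TG$, define the arc structure $X_i$ on $V$ as follows. An edge $\{u,v\}\in E_j$ with $j\le i$ gives two opposite arcs labelled $(j,\mathsf{edge})$. A colour $\gamma$ supplied for $v$ at step $j\le i$ gives a loop at $v$ labelled $(j,\gamma)$. When the time gaps agree, timewise isomorphisms $TG_{\le i}\to TG'_{\le i}$ are exactly the isomorphisms $X_i\to X_i'$. A tuple $x_1,\dots,x_d$ of permutations is also an arc structure, with arcs $(p,j,px_j)$. It is connected exactly when it generates a transitive group.

A homomorphism from a connected arc structure to an arc structure is determined by the image of one node. We call this *rigidity*. Breadth-first search from a root $r$, scanning arcs by label and direction, numbers the nodes. Two rooted connected structures are isomorphic exactly when their numbered arc sets are equal. Trying all roots takes quadratic time, so our aim is to select one orbit of roots quickly.

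The first tool is colour refinement. For a colour-persistent $TG$, refinement of $X_i$ is precisely the Weisfeiler-Leman test which characterises local MP-TGNNs at time $t_i$.

**Lemma 3.** *Let $X$ be a connected arc structure with $e\geq 1$ arcs, and let $\chi$ be a 0/1-colouring of its nodes. In time $O(|X|\log|X|)$ we can compute a set $\Omega$ of nodes and a transitive tuple of $e/|\Omega|$ permutations of $\Omega$ such that:*

1. *every isomorphism $(X,\chi)\to(X',\chi')$ restricts to an isomorphism of the tuples;*
2. *every automorphism of the tuple extends to an automorphism of $X$;*
3. *if $\chi$ is not constant, then $\Omega$ contains at most half of the nodes.*

*Proof sketch.* Arcs form bijections between stable classes. We identify every class with the first one along a spanning tree of these bijections. ∎

Refinement makes no progress on an uncoloured tuple. To restart it we use a *splitter*, that is, an element of the generated group which fixes some points but not all. In the temporal graph, a splitter is a sequence of snapshots whose walk returns to its start from some nodes of $\Omega$ and not from others. The walk may be very long, but there is always one with a short program.

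**Lemma 4.** *Given a transitive $d$-tuple on $s\ge2$ points, in deterministic time $O(ds\log s+s\log^2 s)$ we can either establish that its group is regular, or find a program of length $O(\log^2 s)$ for a splitter.*

*Proof sketch.* Double a cube $C$ until $rC^{-1}C$ contains every point or $|C|>s$. In the second case, two different elements of $C$ agree at $r$, and their quotient is a splitter. In the first case, all points are reached by short words, and $O(\log s)$ automorphism tests either prove regularity or expose a short splitter. ∎

The two lemmas combine into the *orbit procedure*:

1. Apply Lemma 3 to $X$ with the constant colouring.
2. While the group of the current tuple is not regular, choose a splitter $w$. Colour the points by whether $w$ fixes them, and apply Lemma 3 to the coloured tuple.
3. Return the last set $\Omega$.

**Theorem 5.** *Isomorphism of two connected arc structures of size at most $m$ can be decided deterministically in time $O(m\log^2m)$. The same holds for timewise isomorphism of connected proper temporal graphs with at most $m$ events. Within this time we can also compute, for such a structure $X$, at most $\log_2 m$ automorphisms whose cube satisfies $C^{-1}C=\mathrm{Aut}(X)$.*

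*Proof sketch.* Each round at least halves the number of points and keeps the number of arcs. The final set is an orbit. We run the procedure on one input, replay its programs on the other, and compare one root from each. ∎

## Canonical Numbering

The splitter of Lemma 4 depends on an arbitrary point $r$. This is harmless when two graphs are compared directly, but an embedding must be computed from one graph alone. We therefore let the seed choose the splitter.

**Lemma 6.** *Fix a constant $c$. Consider a transitive $d$-tuple on $s$ points, with $ds\le N$, whose group is not regular. The seed determines a list of programs, each with a threshold $\theta\ge1$, which depends on the tuple only through $d$ and $s$. Call a program eligible if its value $w$ satisfies $\theta\le\mathrm{fix}(w)<s$. With probability at least $1-N^{-c}$, an eligible program exists and the first one is found in time $O(dsL+sL^5)$.*

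*Proof sketch.* A random cube gives a distribution in which splitters contribute at least $1/4$ to the expected number of fixed points. Hence, if splitters are rare, some of them fix many points. We list about $\theta L^2$ programs for each threshold $\theta=1,2,4,\dots$ and screen each on about $sL/\theta$ random points. Only polylogarithmically many need to be evaluated on all points. ∎

Eligibility is defined by exact counts. The first eligible program is thus the same on isomorphic inputs, although the search for it samples points.

**Theorem 7.** *Fix a constant $c$. There is a randomised algorithm which numbers the nodes of a connected arc structure $X$, with $|X|\le N$, in time $O(|X|L^5)$. If it is run separately on two isomorphic structures with the same seed, then with probability at least $1-N^{-c}$ some isomorphism between them preserves the numbers.*

*Proof sketch.* Run the orbit procedure with the splitters of Lemma 6, and number the nodes from any root in the resulting orbit. ∎

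**Corollary 8.** *Simultaneous conjugacy of $d$-tuples on $n$ points can be decided deterministically in time $O(dn\log^2(dn))$ for transitive tuples. For arbitrary tuples it can be decided, with high probability, in time $O(dn\log^5(dn))$. Isomorphism of connected maps with $n$ edges, on arbitrary closed surfaces, can be decided deterministically in time $O(n\log^2n)$.*

*Proof.* The first claim is Theorem 5. For the second, number every component by Theorem 7 and compare the sorted lists of numbered arc sets. For the third, a connected map is given by a transitive triple of involutions on its $4n$ flags, and map isomorphism is simultaneous conjugacy of these triples. ∎

## Complete Temporal Embeddings

Recomputing a canonical form after every snapshot could take quadratic time in total. We avoid this by using a feature of the temporal setting: a timewise isomorphism preserves the order in which components grew, so a canonical numbering may depend on that order.

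**Theorem 9.** *Fix a constant $c$. There is a randomised online algorithm which, given $N$, processes a proper temporal graph with $m\le N$ events in total time $O(m\log^6N)$. After any step $i$, it returns for any tuple $\bar v$ of $\ell\le N$ nodes an embedding $\mathbf e(\bar v,t_i)$ of $O(\ell\log N)$ bits, in time $O(\ell\log N)$.*

*Let $TG$ and $TG'$ be two such graphs, processed separately with the same seed. With probability at least $1-N^{-c}$, the following are equivalent for all $i,j$ and all tuples $\bar v,\bar u$:*

- $\mathbf e(\bar v,t_i)=\mathbf e(\bar u,t'_j)$;
- *some timewise isomorphism from $TG_{\le i}$ to $TG'_{\le j}$ maps $\bar v$ to $\bar u$.*

*Proof sketch.* Each component keeps a canonical numbering and a cube of automorphisms. Suppose that a new component contains an old one of more than half its size, all of whose automorphisms survive. Then we extend the old data, paying only for the added part. Otherwise we rebuild by Theorems 5 and 7. Whenever an old node or arc is paid for, its component $K$ has doubled either $|K|$ or $|K|/|\mathrm{Aut}(K)|$, and neither quantity ever decreases. ∎

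The case $\ell=2$ gives a complete representation for link prediction. In particular, with high probability $\mathbf e$ separates everything separated by any model which is invariant under timewise isomorphism and does not look into the future. This includes global and local MP-TGNNs of every depth.

## Simultaneous Interactions

Properness can be relaxed somewhat. The proof of Theorem 9 allows directed and labelled events, provided that they form an arc structure. Theorems 5 and 7 also apply whenever colour refinement separates the simultaneous neighbours of every node: it suffices to add the canonical class numbers of both ends to each label. Unresolved ties, however, change the nature of the problem.

**Theorem 10.** *Solvability of linear systems over $\mathbb F_2$ with three variables per equation reduces in linear time to timewise isomorphism of temporal graphs whose snapshots have four edges and maximum degree two.*

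*Proof.* We use the gadget of Cai, Fürer, and Immerman (1992). For a system with right-hand side $b$, let $TG(b)$ have nodes $y^0,y^1$ for each occurring variable $y$. Add a node $(e,\alpha)$ for each equation $e$ and each of the four assignments $\alpha$ satisfying it. All nodes have one colour. For every $e$ and every variable $y$ of $e$, one snapshot joins each $(e,\alpha)$ to $y^{\alpha(y)}$.

A timewise isomorphism $TG(0)\to TG(b)$ preserves degrees in each snapshot. So, for some assignment $\sigma$, it maps $y^\epsilon$ to $y^{\epsilon+\sigma(y)}$ and $(e,\alpha)$ to $(e,\alpha+\sigma|_e)$. Taking $\alpha=0$ shows that $\sigma$ solves the system. Conversely, every solution defines an isomorphism by these formulas. ∎

We know of no near-linear algorithm for such systems.

## Conclusions

On proper temporal graphs, the highest possible distinguishing power costs only polylogarithmic amortised time per event. Local message passing does much of the work, and logarithmically many tests of returning walks supply what it misses in selecting a root. Our embeddings are discrete fingerprints, and we make no claim about how well they support learning. It remains open whether the canonical numbering can be made deterministic, and whether the amortised bound can be made worst-case.

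# Appendix

## Proof Details for Timewise Isomorphism in Near-Linear Time

**Proof of Lemma 3.** Replace each arc $(u,\lambda,v)$ by an undirected path from $u$ to $v$ through two new nodes, coloured $(\lambda,\mathsf{tail})$ and $(\lambda,\mathsf{head})$. Colour the original nodes by $\chi$, replace all colours by their ranks, and compute the canonical stable refinement. Let $\Omega$ be the first class of original nodes.

Suppose that a $\lambda$-arc leads from a class $A$ to a class $A'$. By stability, every node of $A$ has a $\lambda$-arc into $A'$, and every node of $A'$ has one from $A$. By Definition 2, these arcs form a bijection $b:A\to A'$, which we call a *bundle*. As $X$ is connected, all classes have the same size. This proves property 3, and shows that there are $e/|\Omega|$ bundles.

Order the bundles by the number of $A$ and then by $\lambda$. Choose a spanning tree of the multigraph of classes and bundles by breadth-first search from $\Omega$ in this order. Composing bundles and their inverses along the tree gives bijections $\tau_A:\Omega\to A$, with $\tau_\Omega$ the identity. For each bundle $b:A\to A'$, in order, output
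$$x_b=\tau_A\,b\,\tau_{A'}^{-1}.$$
Each $\tau_A$ and each $x_b$ takes time $O(|\Omega|)$. All choices depend only on labels and canonical class numbers, which proves property 1.

Write $(p,A)$ for the node $p\tau_A$. The arcs of the bundle $b$ lead from $(p,A)$ to $(px_b,A')$. A path in $X$ between two points of $\Omega$ therefore gives a product of the $x_b^{\pm1}$ mapping one to the other, so the tuple is transitive. Finally, if a permutation $a$ commutes with every $x_b$, then $(p,A)\mapsto(pa,A)$ is an automorphism of $X$. This proves property 2. ∎

**Proof of Lemma 4.** Let $\Gamma$ be the group, $\Omega$ the set of points, and $r\in\Omega$. We maintain $g_1,\dots,g_k\in\Gamma$ whose cube $C$ has $2^k$ elements, starting with $k=0$. We compute $R=rC^{-1}C$ and the words $u_p$ by (C2).

While $2^k\le s$ and $R\ne\Omega$, transitivity gives $p\in R$ and a generator $x$ with $px\notin R$. Put $g_{k+1}=u_px$. As $rg_{k+1}\notin R$, we have $g_{k+1}\notin C^{-1}C$, so the cube doubles by (C1). An iteration takes time $O(ds+ks)$, including the tables of $g_{k+1}^{\pm1}$. There are at most $\log_2s+1$ iterations. The loop ends in one of two cases.

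*Case 1: $2^k>s$.* List the points $rg$ for the $2^k\le 2s$ elements $g\in C$. Two different elements satisfy $rg=rh$. Then $gh^{-1}$ fixes $r$ and is not the identity, so it is a splitter.

*Case 2: $R=\Omega$.* For each $j\le k$, define $f_j(p)=rg_ju_p$. Check whether $f_j(px)=f_j(p)x$ for all points $p$ and generators $x$. All checks together take time $O(k(ks+ds))$. If one fails, then $u_p\,x\,u_{px}^{-1}$ fixes $r$ and moves $rg_j$, so it is a splitter.

Suppose that all checks succeed. Then $f_j$ commutes with $\Gamma$ and maps $r$ to $rg_j$. Hence the stabilisers satisfy $\Gamma_r\subseteq\Gamma_{rg_j}=g_j^{-1}\Gamma_rg_j$, and equality holds by finiteness. So every $g_j$, and thus every $u_p$, normalises $\Gamma_r$. It follows that $\Gamma_p=u_p^{-1}\Gamma_ru_p=\Gamma_r$ for all $p$. Therefore $\Gamma_r$ is trivial and $\Gamma$ is regular.

Each $g_j$, and the splitter, is a product of $O(\log s)$ generators, earlier elements, and their inverses. The program thus has length $O(\log^2s)$. ∎

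The next lemma is used for both Theorem 5 and Theorem 7. A connected structure without arcs is a single node, and we ignore this case.

**Lemma 11.** *For any choice of splitters, the orbit procedure on a connected $X$ with $n$ nodes stops after at most $\log_2n$ rounds and returns an orbit of $\mathrm{Aut}(X)$. If $f:X\to Y$ is an isomorphism and the same programs are used on $Y$, then $f$ restricts to an isomorphism between the tuples of each round.*

*Proof.* The bound on rounds follows from property 3 of Lemma 3. An isomorphism of tuples conjugates the value of a program on one to its value on the other, and so preserves the colouring by fixed points. The last claim thus follows from property 1 by induction.

Taking $Y=X$ shows that $\mathrm{Aut}(X)$ preserves the final set $\Omega$. The final group is regular, so $\Omega$ can be identified with this group acting on itself by right multiplication. Left multiplications are automorphisms of the final tuple and act transitively. By repeated use of property 2, they extend to $X$. ∎

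**Proof of Theorem 5.** Run the orbit procedure on $X$ using Lemma 4. Every tuple has $ds\le m$ arcs, and $s$ at least halves in each round. The total time is
$$\sum_{\text{rounds}}O(m\log m+s\log^2s)=O(m\log^2m).$$
Replay the programs on the second input $Y$, and reject if $d$ or $s$ ever differs from its value for $X$. The same time bound applies. Pick any roots $r,r'$ in the two final sets, and accept if the rooted structures are isomorphic.

Acceptance clearly implies $X\cong Y$. Conversely, by Lemma 11 an isomorphism maps the final orbit of $X$ onto that of $Y$. After composition with an automorphism it maps $r$ to $r'$. For temporal graphs, we also compare the time gaps, and use the structures $X_T$, which have size at most $2m$.

For the last claim, let $\Omega$ be the final orbit of $X$. By rigidity, each $p\in\Omega$ is the image of $r$ under exactly one automorphism, computable in time $O(m\log m)$. Start with the cube $C=\{1\}$. While $rC^{-1}C\neq\Omega$, append an automorphism which maps $r$ outside this set. By (C1) this happens at most $\log_2|\Omega|$ times. At the end $C^{-1}C=\mathrm{Aut}(X)$, again by rigidity. ∎

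## Proof Details for Canonical Numbering

Let $x_1,\dots,x_d$ generate a transitive group $\Gamma$ on $s$ points which is not regular. Then $|\Gamma|\ge2s$.

Using the seed, define $g_1,g_2,\dots$ as follows. Given $g_1,\dots,g_j$, let $Z$ and $Z'$ be independent copies of $g_1^{e_1}\cdots g_j^{e_j}$, with uniform bits as exponents. Let $\mu_j$ be the law of $Z$, let $\nu_j$ be the law of $Z^{-1}Z'$, and put
$$q_j=\|\mu_j\|_2^2=\nu_j(1).$$
With probability $1/2$, draw $g_{j+1}$ from $\nu_j$. Otherwise let $g_{j+1}$ be a *random subproduct* $x_1^{e_1}\cdots x_d^{e_d}$, with fresh uniform bits.

**Lemma 12.** *For every constant $c$ there is $k=O(L)$ such that $q_k\le 3/(4s)$ with probability at least $1-N^{-c}$.*

*Proof.* Fix $g_1,\dots,g_j$ and drop the index $j$. Let $\mu g$ be the law of $Zg$, and put $\delta(g)=\|\mu-\mu g\|_2/\|\mu\|_2$. Right translation is an isometry, so $\delta(g^{-1})=\delta(g)$ and $\delta(gh)\le\delta(g)+\delta(h)$. Since $\langle\mu,\mu g\rangle=\nu(g)$ and $\mu_{j+1}=(\mu+\mu g_{j+1})/2$, we have
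$$\nu(g)=q\left(1-\frac{\delta(g)^2}{2}\right),\qquad q_{j+1}=q\left(1-\frac{\delta(g_{j+1})^2}{4}\right).\tag{1}$$
In particular, $q_j$ never increases. We claim that if $q>3/(4s)$, then $\delta(g_{j+1})>0.1$ with probability at least $1/8$.

Let $B_\rho=\{g\in\Gamma\mid\delta(g)\le\rho\}$. If $\nu(B_{0.1})\le3/4$, the claim follows from the draw from $\nu$. Otherwise (1) gives
$$|B_{0.1}|>\frac{3}{4q},\qquad |B_{0.5}|\le\frac{8}{7q}<2|B_{0.1}|.$$
For $g\in B_{0.4}$, both $gB_{0.1}$ and $B_{0.1}$ lie in $B_{0.5}$. They therefore intersect, and so $g\in B_{0.2}$. Thus $H=B_{0.2}$ is closed under products and is a subgroup. It is proper, since $|H|\le 8/(7q)<2s$.

Let $x_l$ be the last generator outside $H$. Whatever the other exponents are, at least one value of $e_l$ puts the random subproduct outside $H$. So $g_{j+1}\notin H$ with probability at least $1/4$, which proves the claim.

By (1), each such success multiplies $q$ by at most $1-1/400$. As $q_0=1$, it takes $O(\log s)$ successes to reach $3/(4s)$. Until then, each step succeeds with conditional probability at least $1/8$. The lemma follows by a Chernoff bound. ∎

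**Proof of Lemma 6.** Take $k=\Theta(L)$, $M=\Theta(L)$, and $\Lambda=\Theta(L^2)$, with sufficiently large constants. The list consists of stages $i=0,\dots,\lfloor\log_2s\rfloor$. Stage $i$ has $2^i\Lambda$ independent samples from $\nu_k$, each with threshold $2^i$. Each sample is a word of length at most $2k$ in the $g_j^{\pm1}$. All these programs are determined by $d$, $s$, and the seed. Tables for the $g_j^{\pm1}$ take time $O(k(d+k)s)$. We condition on $g_1,\dots,g_k$ and assume $q_k\le3/(4s)$, as Lemma 12 allows.

*Existence.* A sample $w=Z^{-1}Z'$ fixes $p$ exactly when $pZ^{-1}=p(Z')^{-1}$. These two points are independent and identically distributed, so they coincide with probability at least $1/s$. Hence $\mathbb E[\mathrm{fix}(w)]\ge1$. The identity contributes $sq_k\le3/4$ to this expectation.

Let $\pi_i=\Pr[2^i\le\mathrm{fix}(w)<s]$. Every positive integer is at most the sum of the powers of two not exceeding it, so
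$$\sum_i2^i\pi_i\ \ge\ \mathbb E\big[\mathrm{fix}(w)\,\mathbf 1_{w\ne1}\big]\ \ge\ \frac14.$$
Some stage thus has $2^i\pi_i\ge 1/(4L+4)$. It lacks an eligible program with probability at most $e^{-\Lambda/(4L+4)}$.

*Search.* Go through the list in order. Evaluate a word of stage $i$ on $\lceil Ms/2^i\rceil$ independent uniform points, drawn privately. If it fixes at least $3M/4$ of them, it *passes*. We then evaluate it on all points, and stop if it is eligible.

The expected number of sampled fixed points is at least $M$ if $\mathrm{fix}(w)\ge2^i$, and at most $(M+1)/2$ if $\mathrm{fix}(w)<2^{i-1}$. There are at most $2s\Lambda$ words. By Chernoff and union bounds, except with probability $2s\Lambda e^{-\Omega(M)}$, all words of the first kind pass and none of the second kind does. In that case the search returns exactly the first eligible program.

*Time.* Screening costs $O(\Lambda Msk)=O(sL^4)$ per stage, and $O(sL^5)$ in total. It remains to bound the full evaluations. Stage 0 has at most $\Lambda$ of them. For $i\ge1$ there are two cases.

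- If $\pi_{i-1}\ge2^{-(i-1)}$, then stage $i-1$ contains an eligible program except with probability $e^{-\Lambda}$. Stage $i$ is then not reached.
- Otherwise, the number of words in stage $i$ with at least $2^{i-1}$ fixed points is binomial, with mean $2^i\Lambda(\pi_{i-1}+q_k)\le3\Lambda$. It exceeds $6\Lambda$ with probability at most $e^{-\Lambda}$.

Full evaluations thus cost $O(L\Lambda sk)=O(sL^4)$ in total. For suitable constants, all failure probabilities sum to at most $N^{-c}$. ∎

**Proof of Theorem 7.** Run the orbit procedure, testing regularity by Lemma 4 and choosing splitters by Lemma 6. Round $j$ uses the $j$th segment of the seed, which is independent of the tuple entering that round. Number the nodes by breadth-first search from any point of the final set. If a search for a splitter fails or exceeds its time bound, output an arbitrary numbering instead. Since $s$ at least halves in each round, the time is $O(|X|L^5)$.

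Let $f:X\to Y$ be an isomorphism. With a larger constant in Lemma 6, all $O(L)$ searches in both runs return the first eligible program with probability at least $1-N^{-c}$. Isomorphic tuples have the same first eligible program. By Lemma 11 and induction, both runs therefore use the same programs, and $f$ maps the final orbit of $X$ onto that of $Y$. So some isomorphism maps one root to the other, and it preserves the numbers. ∎

## Proof Details for Complete Temporal Embeddings

**Proof of Theorem 9.** We maintain the connected components of $X_i$, with lists of their nodes and arcs. Each node points to its component and keeps its arcs in a search tree. We have $|X_i|\le2m$, and we use Theorem 7 with the bound $2N$ and a sufficiently large constant.

*Records.* For every component $K$ we store:

- **(R1)** a numbering of its nodes;
- **(R2)** $O(L)$ automorphisms whose cube satisfies $C^{-1}C=\mathrm{Aut}(K)$, where each node stores its images under them and their inverses;
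- **(R3)** for each node $v$, a word $u_v\in C^{-1}C$ which maps the least-numbered node of the orbit of $v$ to $v$.

Given (R1) and (R2), we can compute (R3) on any union of orbits in time $O(L)$ per node. We scan the nodes by increasing number and apply (C2) to each one not yet reached.

*Updates.* At step $i$, a search along the new arcs determines which components merge, in time $O(L)$ per new arc. Let $K$ be a component of $X_i$ containing a new arc. Its *old parts* are the components of $X_{i-1}$ inside it, and there are none if $i=1$. Labels contain step indices, so isomorphisms map old parts to old parts.

Call $K$ *extendable* if it has an old part $K_0$ with $|K_0|>|K|/2$ such that every automorphism of $K_0$ extends to $K$. This property is invariant under isomorphism. If $K$ is not extendable, we *rebuild* its records by Theorems 5 and 7, listing its nodes in the order of their input names. This takes time $O(|K|L^5)$.

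Suppose that an old part with $|K_0|>|K|/2$ exists. It is unique, so by rigidity restriction embeds $\mathrm{Aut}(K)$ into $\mathrm{Aut}(K_0)$. Let $\Delta=|K|-|K_0|$, let $D$ be the set of arcs of $K$ outside $K_0$, and let $U$ be the set of nodes of $K_0$ incident with $D$. Every node outside $K_0$ is connected to $U$ through $D$.

To test extendability, take each stored automorphism of $K_0$, propagate it from $U$ along $D$, and check that all arcs of $D$ are mapped to arcs. If an extension exists, this finds it. Conversely, a successful check gives a homomorphism $K\to K$. Some positive power of it is the identity on $K_0$, and hence on $K$ by rigidity, so it is an automorphism. The whole test takes time $O(\Delta L^2)$.

If $K$ is extendable, restriction is a group isomorphism, so the extended automorphisms satisfy (R2). We keep the numbers and words on $K_0$. The other nodes receive the subsequent numbers by breadth-first search along $D$. The search starts with $U$ in increasing order of numbers and scans arcs by label and direction. These other nodes form a union of orbits, and we compute (R3) on them. This also takes time $O(\Delta L^2)$.

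*Cost.* If $K$ is extendable, charge $O(L^5)$ to each node and arc outside $K_0$. Otherwise charge this amount to every node and arc of $K$.

Let $J$ be any old part of $K$. It has at most $|K|/|J|$ images under $\mathrm{Aut}(K)$, and its stabiliser embeds into $\mathrm{Aut}(J)$ by rigidity. Hence
$$\frac{|K|}{|\mathrm{Aut}(K)|}\ \ge\ \frac{|J|}{|\mathrm{Aut}(J)|}.$$
So, for the component containing a given node or arc, neither the size nor this ratio ever decreases. Both lie between $1$ and $2m$.

A charged node or arc is new, or lies in an old part of size at most $|K|/2$, or lies in the part $K_0$ of a component which is not extendable. In the second case the size at least doubles. In the third case $\mathrm{Aut}(K)$ restricts to a proper subgroup of $\mathrm{Aut}(K_0)$, so the ratio at least doubles. Each node and arc is thus charged $O(L)$ times, and the total time is $O(mL^6)$.

*Canonicity.* The two streams create $O(N)$ components, and which of them are rebuilt does not depend on random choices. By a union bound, we may assume that Theorem 7 succeeds for every pair of isomorphic rebuilt components. We claim that any two isomorphic components $K,K'$, from either stream, then have a number-preserving isomorphism.

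We use induction on the largest step index in their labels. Either both are rebuilt, and the claim holds by assumption, or both are extendable. In the latter case, an isomorphism $f:K\to K'$ maps $K_0$ to $K_0'$. By induction there is a number-preserving isomorphism $f_0:K_0\to K'_0$. It differs from the restriction of $f$ by an automorphism of $K_0$, which extends to $K$. So $f_0$ extends to an isomorphism $K\to K'$. This extension maps $U$ to $U'$ in order and preserves labels, so it also preserves the numbers assigned by the search.

Consequently, two components are isomorphic exactly when their numbered arc sets are equal.

*Fingerprints.* Fix a sufficiently large prime $Q=N^{O(1)}$, and encode numbered arcs and pairs $(j,t_j-t_1)$ injectively in $\mathbb F_Q$. Take independent uniform $z,y\in\mathbb F_Q$ from a separate part of the seed. We maintain
$$h(K)=\prod_{\text{numbered arcs }\alpha\text{ of }K}(z-\alpha),\qquad H_i=\prod_{\text{components }K\text{ of }X_i}\big(y-h(K)\big),$$
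and the product $F_i$ of $z-(j,t_j-t_1)$ over $j\le i$. An extension only adds factors to $h(K_0)$, and the factors of $H_i$ are kept in a balanced tree. The charges above therefore cover these updates.

Different multisets give different monic polynomials of degree at most $2N$, which agree at a random point with probability at most $2N/Q$. Apply this first to $z$ and then to $y$, with a union bound over $O(N^2)$ pairs. For suitable constants, with overall probability at least $1-N^{-c}$, canonicity holds and, across both streams:

- $h(K)=h(K')$ exactly when $K\cong K'$;
- $H_i=H'_i$ exactly when $X_i\cong X'_i$;
- $F_i=F'_i$ exactly when the time gaps up to step $i$ agree.

*Embeddings.* Let $\bar v=(v_1,\dots,v_\ell)$. For each position $b$, let $K_b$ be the component of $v_b$, and let $b^*$ be the first position with $v_{b^*}\in K_b$. Let $n_b$ be the number of the node $v_b\,u_{v_{b^*}}^{-1}$. We output
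$$\mathbf e(\bar v,t_i)=\Big(i,\ F_i,\ H_i,\ \big(b^*,h(K_b),n_b\big)_{b\le\ell}\Big).$$
This has $O(\ell L)$ bits and takes time $O(\ell L)$.

Suppose that $\bar v$ and $\bar u$ have equal embeddings. Then the step indices and time gaps agree, and the tuples are divided among components in the same way. Let $K,K'$ be corresponding components, and let $a,a'$ be the automorphisms applied to them in the definition of $n_b$. Applying $a$, then the number-preserving isomorphism $K\to K'$, and then the inverse of $a'$ maps the entries of $\bar v$ in $K$ to those of $\bar u$. As $X_i\cong X'_i$, the components without entries can be matched isomorphically as well. This gives the required timewise isomorphism.

Conversely, let a timewise isomorphism $f$ map $\bar v$ to $\bar u$. All fields other than the $n_b$ clearly agree. Take $K,K',a,a'$ as above, and let $f_0:K\to K'$ preserve numbers. Since $f_0$ and $f$ differ on $K$ by an automorphism, $f_0$ maps the orbit of the first entry of $\bar v$ in $K$ onto the orbit of the corresponding entry of $\bar u$. It thus maps the least node of one orbit to the least node of the other. So does the composite of $a^{-1}$, then $f$, then $a'$. By rigidity this composite equals $f_0$, and hence all numbers $n_b$ agree. ∎
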